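# Entanglement in Port Based Teleportation – Optimal Scaling at Small Error for $d\ge4$, and an Exception for Qubits

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of port based teleportation is usually measured by the number of ports. Here we study the entanglement of the resource state instead, without assuming any symmetry.

The first result concerns systems of dimension $d\ge4$ and errors $\varepsilon$ below a universal constant. Regardless of the number of ports, teleportation with entanglement infidelity $\varepsilon$ requires entanglement of formation $\Omega(d^2\log d/\sqrt\varepsilon)$. Exact teleportation with failure probability $\varepsilon$ requires $\Omega(d^2\log d/\varepsilon)$. Known protocols match both bounds up to universal constant factors.

The second result is that both bounds fail for qubits. We construct protocols with $N$ ports and only $O(\sqrt{N\log N})$ ebits that reach infidelity $O(N^{-2})$, or failure probability $O(N^{-1})$. These are the optimal orders for $N$ ports. In every fixed dimension $d\ge3$, we show that reaching these orders requires $\Omega(N)$ ebits.

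## 1 Prologue

In port based teleportation (PBT), Alice sends a $d$-dimensional quantum system to Bob by making a measurement and telling him which of his $N$ registers, the *ports*, he should keep [IH08, IH09]. Bob can therefore start processing the system before he knows where it is. This makes PBT a building block for programmable processors and for attacks on position-based cryptography [BK11].

How expensive is this convenience? In his thesis [Maj18], Majenz proves lower bounds on $N$ and asks whether general resource states, in particular states with entanglement across the ports, can reduce the resource requirements. For the number of ports, the answer is now known. Christandl et al. found the optimal dependence on the error [CLM+21]. Yoshida et al. obtained $N=\Theta(d^2/\sqrt\varepsilon)$ by relating PBT to unitary estimation [YKS+24, YRC20, HKOT23]. The probabilistic variant is solved exactly [Pit13, MSSH18].

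Counting ports does not, however, count ebits. The scheme of Knill, Laflamme and Milburn [KLM01] differs from qubit PBT only by a phase correction. It fails with probability $1/(N+1)$ and uses just $\log(N+1)$ ebits. One might hope that PBT can be compressed in a similar way.

To our knowledge, the published bounds do not exclude this. Bounds for programmable processors [KPP19, YRC20] concern the dimension of the program. Work on recycling and on comparing resource states [SHO13, SS21] concerns particular protocols. The usual reduction to symmetric resource states [Maj18] does not help either, since it can increase the entanglement.

In Section 3, we show that for $d\ge4$ and small error, compression can save at most a constant factor. The proof is a non-signaling argument, as in [Maj18], but with a test whose norm is controlled by the entropy of the ports rather than by their number. The test splits each port into two halves, and the full bound needs both halves to have dimension at least two. For qutrits, we obtain a trade-off between entanglement and ports.

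Some restriction on the dimension is necessary. In Section 4, we construct qubit protocols whose entanglement is almost quadratically smaller than their number of ports.

## 2 Introduction

This section fixes the notation, defines the two variants of PBT, and restates them in terms of Bob's marginal.

### 2.1 Systems, distances and entropies

All systems are finite-dimensional, and $\log$ has base 2. We write $\tau$ for the maximally mixed state and $\phi^+$ for the projector onto the standard maximally entangled vector $|\phi^+\rangle$. Identity operators are often omitted.

The trace distance is $\delta(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and the fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. They satisfy $\delta\le\sqrt{1-F^2}$.

We write $H$ for the von Neumann entropy. The *entanglement of formation* $E_F$ of a bipartite state is the minimal average entanglement entropy over its decompositions into pure states. A state prepared from $n$ ebits by local operations and classical communication has $E_F\le n$.

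### 2.2 Port based teleportation

Alice and Bob share a resource state $\rho_{AB^N}$. Here $B^N=B_1\dots B_N$ consists of ports of dimension $d$, and $A$ is arbitrary. We write $B_{i^c}$ for all ports except $B_i$.

Alice applies a POVM $\{E_i\}$ to $A$ and her input $A_0$. Let the input be maximally entangled with a reference $R$, and define
$$\theta_i=\operatorname{tr}_{A_0A}\big[E_i(\phi^+_{RA_0}\otimes\rho_{AB^N})\big].$$
Non-signaling means that
$$\sum_i\theta_i=\tau_R\otimes\rho_{B^N}.\tag{2.1}$$
Conversely, if the resource state is pure, every decomposition (2.1) into positive semidefinite operators arises from a POVM [HJW93].

**Definition 2.1.** A *deterministic* protocol has outcomes $1,\dots,N$. Its error is the entanglement infidelity
$$\varepsilon=1-\sum_i\operatorname{tr}\big(\phi^+_{RB_i}\theta_i\big).$$
A *probabilistic* protocol has an additional outcome $0$. For $i\ge1$, the operator $\theta_i$ must be supported in the range of $\phi^+_{RB_i}$. The error is the failure probability $\varepsilon=\operatorname{tr}\theta_0$.

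The infidelity is at most half the diamond norm error, so our lower bounds apply to that error measure as well.

The optimal performance for a given number of ports is known. We use it only for achievability.

**Theorem 2.2** ([MSSH18]; see also [CLM+21, Section 3]). *The minimal error of a deterministic protocol with $N$ ports is*
$$1-\frac1{d^2}\max_v\sum_{\alpha}\Big(\sum_{\mu=\alpha+\square}v_\mu\Big)^2 .$$
*Here $\alpha$ and $\mu$ are Young diagrams with at most $d$ rows and with $N-1$ and $N$ boxes, respectively, and $v$ ranges over nonnegative unit vectors. The minimal error of a probabilistic protocol is $(d^2-1)/(N+d^2-1)$.*

### 2.3 Decoy states

After perfect teleportation, and before Bob learns the outcome, the input is hidden among the other ports.

**Definition 2.3.** A *decoy state* is a state of the form
$$\Omega_{RB^N}=\sum_{i=1}^N\phi^+_{RB_i}\otimes(\sigma_i)_{B_{i^c}},\qquad\sigma_i\ge0,\quad\sum_i\operatorname{tr}\sigma_i=1 .$$

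PBT amounts to finding a decoy state in which $R$ is almost decoupled. This is the reasoning behind convex split protocols [ADJ17]. We record the version we need.

**Lemma 2.4.**

1. *For a deterministic protocol with error $\varepsilon<1$, there is a decoy state with $\delta(\Omega,\tau_R\otimes\rho_{B^N})\le\sqrt\varepsilon$.*
2. *For a probabilistic protocol with error $\varepsilon<1$, there is a decoy state with $\delta(\Omega,\tau_R\otimes\rho_{B^N})\le\varepsilon$.*
3. *If a decoy state satisfies $F(\Omega,\tau_R\otimes\rho_{B^N})^2\ge1-\varepsilon$, then any purification of $\rho_{B^N}$ supports a deterministic protocol with error at most $\varepsilon$.*

*Proof.* Let $\Pi=\sum_i|i\rangle\langle i|_I\otimes\phi^+_{RB_i}$.

For the first claim, the state $\theta=\sum_i|i\rangle\langle i|_I\otimes\theta_i$ has $\operatorname{tr}\Pi\theta=1-\varepsilon$. Its fidelity with $\Pi\theta\Pi/(1-\varepsilon)$ is therefore at least $\sqrt{1-\varepsilon}$. Tracing out $I$ turns the latter state into a decoy state.

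For the second claim, take $\Omega=\sum_{i\ge1}\theta_i/(1-\varepsilon)$.

For the third claim, extend $\Omega$ to $\sum_i|i\rangle\langle i|_I\otimes\phi^+_{RB_i}\otimes\sigma_i$, which is supported in the range of $\Pi$. By Uhlmann's theorem, $\tau_R\otimes\rho_{B^N}$ has an extension that passes the test $\Pi$ with probability at least $1-\varepsilon$. Its diagonal blocks with respect to $I$ form the required decomposition (2.1). ∎

## 3 Bounds on the entanglement requirements of port based teleportation

By Lemma 2.4, we have to distinguish $\tau_R\otimes\rho_{B^N}$ from every decoy state when $H(\rho_{B^N})$ is small. The expectation of $\sum_j\phi^+_{RB_j}$ differs between the two by exactly $1-d^{-2}$. The norm of this operator grows with $N$, however.

We would like to count only those ports that appear maximally mixed given the others. We first construct operators that detect such ports. The detector for one port acts on all ports, which creates cross terms that could cancel the difference in expectation. We then remove these terms with a parity argument.

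### 3.1 Detecting maximally mixed systems

The proof of the next lemma combines two known tools: the chain rule for measured systems, as used by Brandão and Harrow [BH13], and the smoothing operator of Datta and Renner [DR09]. A classical analogue of the statement is the low-outdegree orientation of one-inclusion graphs [HLW94].

**Lemma 3.1.** *Let $W$ be a state on $C_1\dots C_N$, where $|C_j|=r_j\ge1$. There are operators $a_1,\dots,a_N$ on $C_1\dots C_N$ such that*
$$\|a_j\|_\infty\le8,\qquad\frac1{r_j}\operatorname{tr}_{C_j}a_j=\mathbb 1,\qquad\sum_j\log r_j\cdot\operatorname{tr}\big(Wa_ja_j^\dagger\big)\le192\,H(W).$$
*If $r_j=1$, then $a_j=\mathbb 1$.*

*Proof.* Purify $W$ with a system $A$. Measure each $C_j$ in an independent random basis, and let $Y_j$ contain both the basis and the outcome. We draw the basis from a finitely supported distribution that reproduces the Haar $\overline U\otimes U$ twirl. Such a distribution exists by Carathéodory's theorem.

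Put $u_j=I(A:Y_j|Y_{<j})$. The chain rule and the classicality of the $Y_j$ give
$$\sum_ju_j=I(A:Y_1\dots Y_N)\le H(A)=H(W).\tag{3.1}$$

Fix $j$ with $r=r_j\ge2$, and write $C=C_j$. For an operator $g$, let $\bar g=\operatorname{tr}_Cg/r$. Define
$$\nu=\min\Big\{\operatorname{tr}Wg\ :\ 0\le g\le\mathbb 1,\ \ \bar g\ge\tfrac18\mathbb 1\Big\}.$$
We claim that
$$\nu\log r\le3u_j.\tag{3.2}$$

The constraint on $\bar g$ is strictly satisfied by $g=\mathbb 1$. Lagrange duality therefore gives
$$\nu=\max_{s\ge0}\Big[\tfrac18\operatorname{tr}s-\operatorname{tr}(\tau_C\otimes s-W)_+\Big],$$
where $s$ acts on the systems other than $C$ and $(\cdot)_+$ is the positive part. We may assume $\nu>0$. Take an optimal $s$, and put $t=\operatorname{tr}s$ and $\Delta=(\tau_C\otimes s-W)_+$. Then
$$\nu\le t/8,\qquad\operatorname{tr}\Delta\le t/8,\qquad\tau_C\otimes s\le W+\Delta .$$

We now find a component of $W$ that is close to $\tau_C\otimes s$. Let $G=W^{1/2}(W+\Delta)^{-1/2}$, with the inverse taken on the support. This is a contraction, and $G(\tau_C\otimes s)G^\dagger\le W$. With $G'=(G+G^\dagger)/2$, we bound
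$$\begin{aligned}\operatorname{tr}\big[(\tau_C\otimes s)(\mathbb 1-G')\big]&\le\operatorname{tr}\big[(W+\Delta)(\mathbb 1-G')\big]\\&=\operatorname{tr}(W+\Delta)-\operatorname{tr}\big[W^{1/2}(W+\Delta)^{1/2}\big]\\&\le\operatorname{tr}\Delta .\end{aligned}$$
The first inequality uses $G'\le\mathbb 1$, and the second uses operator monotonicity of the square root.

Let $|\chi\rangle=|\phi^+\rangle_{C'C}\otimes|s\rangle$, where $|s\rangle$ purifies $s$. The last bound gives $|\langle\chi|G|\chi\rangle|\ge7t/8$. Since $\langle\chi|\chi\rangle=t$, the Cauchy–Schwarz inequality yields
$$\tfrac34t\le\big\|\phi^+_{C'C}G|\chi\rangle\big\|^2\le\big\|G|\chi\rangle\big\|^2\le t .$$
Let $\omega$ be the normalized state corresponding to $G|\chi\rangle$. Then $\operatorname{tr}\phi^+_{C'C}\omega\ge3/4$.

The vector $G|\chi\rangle$ purifies an operator dominated by $W$. Hence an instrument on $A$ produces $\omega$ with probability $\|G|\chi\rangle\|^2\ge3t/4$. Data processing, followed by the chain rule for the outcome of this instrument, gives
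$$u_j\ge\tfrac34t\;I(C':Y_j|Y_{<j})_\omega .\tag{3.3}$$

The conditional mutual information in (3.3) is a relative entropy. Its second argument is the state in which $C'$ and $Y_j$ are made independent given $Y_{<j}$. Apply the following test to both arguments: read the basis from $Y_j$, measure $C'$ in the conjugate basis, and accept if the two outcomes agree.

Averaged over the basis, the acceptance operator on $C'C$ is $(\mathbb 1+r\phi^+)/(r+1)$. Product states have overlap at most $1/r$ with $\phi^+$. The two acceptance probabilities thus satisfy
$$p\ge\frac{1+3r/4}{r+1},\qquad q\le\frac2{r+1}.$$
Their binary relative entropy $D$ is at least $(\log r)/16$:

- For $r=2$, we have $p-q\ge1/6$, and Pinsker's inequality gives $D\ge2(p-q)^2/\ln2>1/16$.
- For $3\le r\le16$, we have $p-q\ge5/16$, and Pinsker's inequality gives $D>1/4$.
- For $r>16$, we have $D\ge p\log(1/q)-1\ge\frac34\log r-\frac74\ge\frac1{16}\log r$.

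Therefore $u_j\ge\frac3{64}t\log r\ge\frac38\nu\log r$, which proves (3.2).

Finally, let $g$ attain $\nu$, and set $a_j=g\,(\mathbb 1_C\otimes\bar g^{-1})$. The first two required properties are immediate. Moreover, $a_ja_j^\dagger\le64g^2\le64g$. The third property now follows from (3.1) and (3.2). ∎

### 3.2 The non-signaling test

We can now bound the entropy of any state that is close to a decoy state in the sense of Lemma 2.4.

**Proposition 3.2.** *Let $\rho$ be a state of $N$ ports of dimension $d$, and let $0<\eta\le10^{-4}$. Suppose that $\delta(\Omega,\tau_R\otimes\rho)\le\eta$ for some decoy state $\Omega$. Then*
$$H(\rho)\ge10^{-8}\,\frac{d^2\log d}{\eta}\quad\text{if }d\ge4,\qquad\qquad H(\rho)\ge\frac{10^{-11}}{N\eta^2}\quad\text{if }d=3 .$$

*Proof.* Split the computational basis into two sets of sizes $d_0=\lceil d/2\rceil$ and $d_1=\lfloor d/2\rfloor$. Let $P_0$ and $P_1$ be the corresponding projectors, and let $Z=P_0-P_1$. We use the same splitting on $R$ and on every port.

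**The detectors.** For $y\in\{0,1\}^N$, put
$$P_y=\bigotimes_jP_{y_j},\qquad q_y=\operatorname{tr}P_y\rho,\qquad W_y=P_y\rho P_y/q_y .$$
If $q_y=0$, let $W_y$ be any state on the range of $P_y$. Measuring $y$ on a purification of $\rho$ leaves a pure state for each outcome. Concavity of the entropy of the purifying system therefore gives
$$\sum_yq_yH(W_y)\le H(\rho).\tag{3.4}$$

Each $W_y$ is a state of $N$ systems of dimensions $d_{y_j}$. Let $a_{j,y}$ be the operators that Lemma 3.1 provides for it, and set $a_j=\bigoplus_ya_{j,y}$. This operator acts on $B^N$ and commutes with every $Z_{B_i}$.

For $b\in\{0,1\}$, let $|\phi_b\rangle=\sqrt{d/d_b}\,(P_b\otimes\mathbb 1)|\phi^+\rangle$. Define maps from $B_{j^c}$ to $RB^N$ by
$$V_{j,b}|v\rangle=|\phi_b\rangle_{RB_j}\otimes|v\rangle,\qquad L_{j,b}=a_jV_{j,b}.$$
The first two properties in Lemma 3.1 give
$$\|L_{j,b}\|_\infty\le8,\qquad V_{j,b}^\dagger L_{j,b}=\mathbb 1.\tag{3.5}$$

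Let $M_b=\sum_jL_{j,b}L_{j,b}^\dagger$. This positive operator is supported in the range of $(P_b)_R$, and it commutes with $Z_R$ and with every $Z_{B_i}$. Its expectation is
$$\mu_b:=\operatorname{tr}\big[M_b(\tau_R\otimes\rho)\big]=\frac1{d\,d_b}\sum_yq_y\sum_{j:\,y_j=b}\operatorname{tr}\big(W_ya_{j,y}a_{j,y}^\dagger\big).$$
Lemma 3.1 and (3.4) imply
$$\mu_b\le\frac{192\,H(\rho)}{d\,d_b\log d_b}\quad\text{if }d_b\ge2,\qquad\qquad\mu_b\le\frac Nd\quad\text{if }d_b=1.\tag{3.6}$$

**The test.** Let $T_b$ be the spectral projector of $M_b$ for the interval $[0,5000\mu_b]$. By Markov's inequality and the assumption on $\Omega$,
$$\operatorname{tr}\big[(\mathbb 1-T_b)\Omega\big]\le\frac1{5000}+\eta\le3\cdot10^{-4}.\tag{3.7}$$
Define
$$K=\sum_jK_j,\qquad K_j=T_1L_{j,1}L_{j,0}^\dagger T_0 .$$
The operator Cauchy–Schwarz inequality gives
$$\|K\|_\infty\le\|T_1M_1T_1\|_\infty^{1/2}\,\|T_0M_0T_0\|_\infty^{1/2}\le5000\sqrt{\mu_0\mu_1}.\tag{3.8}$$
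Since $K_j=(P_1)_RK_j(P_0)_R$, we also have
$$\operatorname{tr}\big[K(\tau_R\otimes\rho)\big]=0.\tag{3.9}$$

**The cross terms.** Let $i\ne j$. The operator $K_j$ anticommutes with $Z_R$ and commutes with $Z_{B_i}$. On the other hand, $Z_RZ_{B_i}$ fixes $|\phi^+\rangle_{RB_i}$. It follows that
$$\phi^+_{RB_i}K_j\,\phi^+_{RB_i}=0 .$$
Only the terms with $i=j$ therefore contribute to $\operatorname{tr}K\Omega$.

**The diagonal terms.** Put $e_{j,b}=L_{j,b}^\dagger(\mathbb 1-T_b)V_{j,b}$. By (3.5), $L_{j,b}^\dagger T_bV_{j,b}=\mathbb 1-e_{j,b}$. Hence
$$\operatorname{tr}K\Omega=\frac{\sqrt{d_0d_1}}d\sum_j\operatorname{tr}\big[\sigma_j(\mathbb 1-e_{j,1})^\dagger(\mathbb 1-e_{j,0})\big].\tag{3.10}$$
The corrections are small:
$$\begin{aligned}\sum_j\operatorname{tr}\big(\sigma_je_{j,b}^\dagger e_{j,b}\big)&\le64\sum_j\operatorname{tr}\big[(\mathbb 1-T_b)V_{j,b}\sigma_jV_{j,b}^\dagger\big]\\&=64\,\frac d{d_b}\operatorname{tr}\big[(\mathbb 1-T_b)\Omega\big]\\&\le\frac1{16}.\end{aligned}$$
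The first line uses (3.5). The second holds because $\mathbb 1-T_b$ is supported in the range of $(P_b)_R$. The third uses (3.7) and $d/d_b\le3$.

Apply the Cauchy–Schwarz inequality to the form $\sum_j\operatorname{tr}(\sigma_jx_j^\dagger x_j')$. Since $\sum_j\operatorname{tr}\sigma_j=1$, the sum in (3.10) has modulus at least $1-\frac14-\frac14-\frac1{16}=\frac7{16}$. As $\sqrt{d_0d_1}/d\ge\sqrt2/3$, we get $|\operatorname{tr}K\Omega|\ge1/5$.

**Combining the bounds.** Equations (3.8) and (3.9) and Hölder's inequality give
$$\frac15\le\big|\operatorname{tr}\big[K(\Omega-\tau_R\otimes\rho)\big]\big|\le10^4\,\eta\sqrt{\mu_0\mu_1}.\tag{3.11}$$
For $d\ge4$, we have $d_b\ge\frac25d$ and $\log d_b\ge\frac25\log d$. Then (3.6) gives $\mu_b\le1200\,H(\rho)/(d^2\log d)$ for both values of $b$. For $d=3$, it gives $\mu_0\le32H(\rho)$ and $\mu_1\le N/3$. Substituting into (3.11) proves both claims. ∎

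### 3.3 Converse

It remains to pass to protocols, including those with mixed resource states.

**Theorem 3.3.** *There is a universal constant $c>0$ such that the following holds for $0<\varepsilon\le10^{-9}$. Consider any PBT protocol with $N$ ports and error at most $\varepsilon$, and let $E_F$ be the entanglement of formation of its resource state.*

*If $d\ge4$, then, independently of $N$,*
$$E_F\ge c\,\frac{d^2\log d}{\sqrt\varepsilon}\quad\text{(deterministic)},\qquad E_F\ge c\,\frac{d^2\log d}{\varepsilon}\quad\text{(probabilistic)}.$$

*If $d=3$, then*
$$E_F\ge\frac c{N\varepsilon}\quad\text{(deterministic)},\qquad E_F\ge\frac c{N\varepsilon^2}\quad\text{(probabilistic)}.$$

*Proof.* Take a pure state decomposition of the resource that attains $E_F$, and use the same POVM on each component. If the protocol is probabilistic, so is each component protocol. This is because the support condition in Definition 2.1 passes to positive summands.

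The error is affine in the resource state. By Markov's inequality, components of total probability at least $1/2$ have error at most $2\varepsilon$.

For each of these components, apply Lemma 2.4 and Proposition 3.2. Use $\eta=\sqrt{2\varepsilon}$ in the deterministic case and $\eta=2\varepsilon$ in the probabilistic case. The entropy of Bob's marginal is the entanglement entropy of the component, so averaging proves the theorem. ∎

### 3.4 Achievability

For $d\ge4$, known protocols match these bounds. To make the uniformity in $d$ and $\varepsilon$ explicit, we include the short calculation. It uses sine weights as in [YRC20, YKS+24].

**Corollary 3.4.** *Let $d\ge4$ and $0<\varepsilon\le10^{-9}$. The infimum of $E_F$ over all protocols with error at most $\varepsilon$, with any number of ports, is*
$$\Theta\Big(\frac{d^2\log d}{\sqrt\varepsilon}\Big)\quad\text{(deterministic)},\qquad\Theta\Big(\frac{d^2\log d}{\varepsilon}\Big)\quad\text{(probabilistic)},$$
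*with universal implied constants.*

*Proof.* The lower bounds are Theorem 3.3. For the upper bounds, we use $E_F\le N\log d$. In the probabilistic case, $N=\lfloor d^2/\varepsilon\rfloor$ suffices by Theorem 2.2.

In the deterministic case, let $n=\lfloor\pi/\sqrt\varepsilon\rfloor$ and $N=nd^2$. For $x_2,\dots,x_d\in\{1,\dots,n\}$, define a diagram by $\mu_l=(d-l)n+x_l$ for $l\ge2$, placing the remaining boxes in the first row. Its row lengths are strictly decreasing. Set
$$v_\mu=\prod_{l=2}^d\sqrt{\frac2{n+1}}\,\sin\frac{\pi x_l}{n+1},$$
and let $v$ vanish on all other diagrams.

Write $\alpha+\square_l$ for the result of adding a box to row $l$. Both $v$ and $(v_{\alpha+\square_1})_\alpha$ are unit vectors. For $l\ge2$,
$$\sum_\alpha v_{\alpha+\square_1}v_{\alpha+\square_l}=\cos\frac\pi{n+1}.$$
By Cauchy–Schwarz, the sum over $\alpha$ in Theorem 2.2 is at least $d^2\cos^2\frac\pi{n+1}$. The error is therefore at most $\pi^2/(n+1)^2\le\varepsilon$. ∎

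> **Summary of Section 3**
>
> - For $d\ge4$ and small error, the entanglement cost of both variants of PBT is determined up to universal constant factors.
> - The converse allows mixed and asymmetric resource states and any number of ports.
> - For $d=3$ and small error, the same argument bounds the product of the entanglement and the number of ports.

## 4 Qubit protocols with few ebits

The boundary of the qubit state space consists entirely of pure states. We use this to build decoys in which all but one block of ports lie in symmetric subspaces. A block of $m$ such ports costs only $\log(m+1)$ ebits.

In this section, we replace $\phi^+$ by the singlet
$$\psi^-=\tau\otimes\tau-\sum_{a=1}^3S_a\otimes S_a,$$
where the $S_a$ are the Pauli matrices divided by two. This amounts to a fixed unitary on $R$, which does not affect Section 2.

### 4.1 Two layers of decoys

Let $\mathbb B\subset\mathbb R^3$ be the unit ball and $\mathbb S$ the unit sphere, each with its uniform probability measure. The divergence theorem then reads
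$$\int_{\mathbb B}\partial_af(v)\,dv=3\int_{\mathbb S}n_af(n)\,dn.\tag{4.1}$$
Write $\omega_v=\tau+v\cdot S$ for the state with Bloch vector $v$.

Divide $N=km$ ports into $k$ blocks of size $m$. Define
$$\beta=\int_{\mathbb B}\omega_v^{\otimes(m-1)}\,dv,\qquad\xi_u=\int_{\mathbb S}(1+u\cdot n)\,\omega_n^{\otimes m}\,dn\quad(u\in\mathbb B).$$
Each $\xi_u$ is a state on the symmetric subspace of a block. Its mean spin vector is $mu/6$.

For port $i$, take
$$\sigma_i=\frac1N\,\beta\otimes\int_{\mathbb B}\xi_u^{\otimes(k-1)}\,du.$$
Here $\beta$ occupies the other ports of the block containing $i$, and the second factor occupies the other blocks. Set
$$\Omega=\sum_i\psi^-_{RB_i}\otimes\sigma_i,\qquad\rho=\sum_i\tau_{B_i}\otimes\sigma_i .$$

The state $\rho$ is invariant under collective rotations. Let $\mathcal V$ be the span of the $k$ subspaces in which one block is unrestricted and every other block is symmetric. This space is rotation invariant, contains the support of $\rho$, and satisfies
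$$\dim\mathcal V\le k\,2^m(m+1)^{k-1}.\tag{4.2}$$

**Lemma 4.1.** *The states above satisfy*
$$\tau_R\otimes\rho-\Omega=\frac9N\int_{\mathbb S}(u\cdot S)_R\otimes\xi_u^{\otimes k}\,du .$$

*Proof.* The left-hand side equals $\sum_a(S_a)_R\otimes\sum_i(S_a)_{B_i}\otimes\sigma_i$. We first sum over the ports in one block:
$$\sum_{i=1}^m(S_a)_{B_i}\otimes\beta=\int_{\mathbb B}\partial_a\big(\omega_v^{\otimes m}\big)\,dv=3\int_{\mathbb S}n_a\,\omega_n^{\otimes m}\,dn=3\,\partial_a\xi_u .$$
The first equality is the product rule, and the second is (4.1). The last expression does not depend on $u$, since $\xi_u$ is affine in $u$.

Summing over the blocks and repeating these two steps gives
$$\sum_{i=1}^N(S_a)_{B_i}\otimes\sigma_i=\frac3N\int_{\mathbb B}\partial_a\big(\xi_u^{\otimes k}\big)\,du=\frac9N\int_{\mathbb S}u_a\,\xi_u^{\otimes k}\,du .$$
∎

### 4.2 The probabilistic protocol

The first layer alone recovers the optimal failure probability $3/(m+3)$ of [IH09] on $m$ ports. Adding the second layer loses a constant factor but greatly reduces the rank.

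**Proposition 4.2.** *There is a probabilistic qubit protocol with $N=km$ ports and error $9/(N+9)$ whose resource state is pure and has Schmidt rank at most $k\,2^m(m+1)^{k-1}$.*

*Proof.* Use a purification of
$$\rho'=\frac N{N+9}\,\rho+\frac9{N+9}\int_{\mathbb S}\xi_u^{\otimes k}\,du ,$$
which is supported on $\mathcal V$. By Lemma 4.1,
$$\tau_R\otimes\rho'=\frac N{N+9}\sum_i\psi^-_{RB_i}\otimes\sigma_i+\frac9{N+9}\int_{\mathbb S}(\omega_u)_R\otimes\xi_u^{\otimes k}\,du .$$
This is a decomposition of the form (2.1), with the last term as the failure outcome. ∎

### 4.3 The deterministic protocol

The right-hand side in Lemma 4.1 is concentrated on large total spin. A gradual spin cutoff almost removes it, without leaving $\mathcal V$.

**Proposition 4.3.** *For $k\ge2304$, there is a deterministic qubit protocol with $N=km$ ports, a pure resource state of Schmidt rank at most $k\,2^m(m+1)^{k-1}$, and error at most*
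$$2^{10}\Big(\frac{12}N+\frac{3\,e^{-k/288}}{\sqrt N}\Big)^2 .$$

*Proof.* We may assume that the stated bound is less than one.

Let $J$ and $J'$ be the observables giving the total spin quantum numbers of $B^N$ and $RB^N$. They commute with each other and with $\tau_R\otimes\rho$, and $|J-J'|=\frac12\mathbb 1$.

Let $f$ equal $1$ on $[0,N/24]$, equal $0$ on $[N/12,\infty)$, and be affine in between. Define
$$\rho_f=f(J)\rho f(J),\qquad\Omega_f=f(J')\Omega f(J'),\qquad X=f(J')(\tau_R\otimes\rho)f(J').$$
The operator $\rho_f$ is supported on $\mathcal V$. A singlet does not contribute to the total spin, so on the range of $\psi^-_{RB_i}$ the operator $f(J')$ acts only on $B_{i^c}$. Hence $\Omega_f$ is a multiple of a decoy state.

We first bound the normalization $z=\operatorname{tr}\rho_f$. Conditioned on $u$ and on the unrestricted block, $\rho$ is a product state across the blocks. Its mean spin vector has length at most $N|u|/6$. The variances of the three spin components sum to at most $k\frac m2(\frac m2+1)\le N^2/k$.

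For $|u|\le1/8$, Markov's inequality therefore gives
$$\Pr[J>N/24]\le\frac14+\frac{576}k\le\frac12 .$$
The event $|u|\le1/8$ has probability $2^{-9}$, so $z\ge2^{-10}$.

Next we compare $X$ with the other two operators. Since $f$ has Lipschitz constant $24/N$,
$$\big\|\sqrt X-\sqrt{\tau_R\otimes\rho_f}\big\|_2=\big\|\big(f(J')-f(J)\big)\sqrt{\tau_R\otimes\rho}\big\|_2\le\frac{12}N.\tag{4.3}$$
The Powers–Størmer inequality, Lemma 4.1, and the bound $\pm u\cdot S\le\tau$ give
$$\big\|\sqrt X-\sqrt{\Omega_f}\big\|_2^2\le\|X-\Omega_f\|_1\le\frac9N\max_{u\in\mathbb S}\operatorname{tr}\big[f(J')^2(\tau_R\otimes\xi_u^{\otimes k})\big].\tag{4.4}$$

The total spin component along $u$ commutes with $J'$ and is at most $J'$. The trace in (4.4) is thus at most the probability that this component is at most $N/12$.

In the state $\tau_R\otimes\xi_u^{\otimes k}$, this component has mean $N/6$. It is a sum of independent variables, $k$ with range of length $m$ and one with range of length $1$. Hoeffding's inequality bounds the probability by
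$$\exp\Big(-\frac{2(N/12)^2}{km^2+1}\Big)\le e^{-k/144}.$$
Combining this with (4.3) and (4.4), we obtain
$$\big\|\sqrt{\tau_R\otimes\rho_f}-\sqrt{\Omega_f}\big\|_2\le\kappa:=\frac{12}N+\frac{3\,e^{-k/288}}{\sqrt N}.$$

Our initial assumption gives $\kappa^2<z$, so $\Omega_f\ne0$. The sine of the Hilbert–Schmidt angle between the two square roots is at most $\kappa/\sqrt z$. The fidelity of the normalized states is at least the cosine of this angle. Lemma 2.4 now gives a protocol with error at most $\kappa^2/z$, using a purification of $\rho_f/z$. ∎

Balancing the size of the blocks against their number yields the result of this section.

**Theorem 4.4.** *As $N\to\infty$, there are qubit protocols with $N$ ports and pure resource states of Schmidt rank $2^{O(\sqrt{N\log N})}$ that achieve error $O(N^{-2})$ in the deterministic case and $O(N^{-1})$ in the probabilistic case. In particular, as $\varepsilon\to0$, qubit PBT with error at most $\varepsilon$ is possible with*
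$$E_F=O\Big(\varepsilon^{-1/4}\sqrt{\log(1/\varepsilon)}\Big)\quad\text{(deterministic)},\qquad E_F=O\Big(\varepsilon^{-1/2}\sqrt{\log(1/\varepsilon)}\Big)\quad\text{(probabilistic)}.$$

*For every fixed $d\ge3$, in contrast, deterministic error $O(N^{-2})$ or probabilistic error $O(N^{-1})$ requires $E_F=\Omega(N)$.*

*Proof.* Choose $k=\lfloor\sqrt{N/\log N}\rfloor$ and $m=\lfloor N/k\rfloor$. Use $km\ge N/2$ ports, and leave the others in a fixed pure state. The logarithm of the bound (4.2) is $O(\sqrt{N\log N})$, while $e^{-k/288}$ decays faster than any power of $N$. Propositions 4.2 and 4.3 give the claims for qubits.

The last claim follows by substituting the stated errors into Theorem 3.3. ∎

> **Summary of Section 4**
>
> - Qubit PBT reaches the optimal order of error for $N$ ports with $O(\sqrt{N\log N})$ ebits.
> - In no fixed dimension $d\ge3$ can this be done with $o(N)$ ebits.
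> - The bounds of Corollary 3.4 therefore do not extend to $d=2$.

## Conclusion

We have determined how far general resource states can reduce the entanglement needed for PBT when $d\ge4$ and the error is small: by at most a constant factor relative to the known optimized protocols. For qubits, correlations across the ports give an almost quadratic saving.

The two smallest dimensions remain open when the number of ports is unrestricted. For qutrits, our bound weakens as $N$ grows, so additional ports might still replace entanglement. For qubits, we have not proved that the exponents $1/4$ and $1/2$ in Theorem 4.4 are optimal. We have also made no attempt to optimize the constants or the error threshold in Theorem 3.3.

Finally, the converse uses the requirement that Bob only selects a port. It applies to non-local computation protocols that use PBT as a black box, but it is not a lower bound for non-local computation in general.
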